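# Stein identities and the detection boundary for the equality of conditional variance functions under a common error law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small a difference between the conditional variance functions of $k\ge2$ location-scale models can be detected when the mean and variance functions are rough and the errors have a common unknown law $F$. The answer is governed by the polynomial Stein identities that $F$ satisfies. Suppose that preliminary estimates of the means and log-scales have polynomially small errors $a$ and $b$ in an $L_K$ norm of high order. Their contribution to the minimax separation rate is then an explicit quantity $\Lambda_F(a,b)$. It equals $a^2$ for normal errors, $a\min(a,b)$ for gamma errors, $a^2b$ for Laplace errors, $a^2b^{s-1}$ for a product of $s$ normal variables, and zero for logistic or Student errors. One test keeps its level under all error laws and attains the rate for each fixed $F$. The lower bound matches when the scale family of $F$ is regular. For such laws with all moments finite, we also find the minimax exponent over Hölder classes on a common grid, provided the variance ratio is smooth enough. Under a common random design and a bounded fourth moment, constant ratios can be detected at the rate $n^{-1/2}$ for every Hölder smoothness if and only if $F$ satisfies no such identity.

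**Key Words:** Conditional variance; location-scale model; minimax testing; residuals; Stein identity; structure-agnostic inference.

## 1 Introduction

To compare the variability of several populations after adjusting for covariates, one first has to estimate their means. Whatever part of a mean is missed stays in the residuals, where it looks like additional variance. This paper determines how much that confusion costs.

Consider $k$ independent populations following the models

$$Y_j=m_j(X_j)+\sigma_j(X_j)\varepsilon_j,\qquad X_j\in[0,1]^d,\quad 1\le j\le k, \tag{1}$$

with $n$ independent observations from each. The error $\varepsilon_j$ is independent of $X_j$. All errors have the same unknown law $F$, with mean 0 and variance 1. Writing $\delta_j=\log(\sigma_j/\sigma_1)$, we test

$$H_0:\ \sigma_1=\dots=\sigma_k\qquad\text{against}\qquad H_1(\rho):\ \max_j\|\delta_j\|_2\ge\rho .$$

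Pardo-Fernández, Jiménez-Gamero and El Ghouch (2014) introduced tests of $H_0$ that compare residual distributions. They allow different error laws and detect certain alternatives of order $n^{-1/2}$. They use a scalar covariate, twice differentiable functions, and estimates of $m_j$ and $\sigma_j$ with error $o_p(n^{-1/4})$. We ask how much of this accuracy is needed by the best possible test.

For one population on a grid in $[0,1]$, an $\alpha$-Hölder mean contributes $n^{-2\alpha}$ to the minimax $L_2$ rate. This was shown by Wang *et al.* (2008) for estimating the variance function and by Kotekal and Kundu (2025) for testing homoscedasticity. Random designs are treated by Shen *et al.* (2020) and Aronow and Lopatto (2026). These rates refer to normal errors or to the worst error law. In the partially linear model, Mackey *et al.* (2018) and Jin *et al.* (2025) found that normal treatment noise is a barrier, while independent non-normal noise permits higher-order insensitivity to nuisance estimates. Theirs is the closest earlier idea. In our problem the scale is also a rough nuisance, and the division into normal and non-normal laws gives way to an infinite hierarchy of rates.

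To describe it, let $Dg(x)=g'(x)$ and $Sg(x)=xg'(x)$, and put

$$L_{pq}(g)=E\{(S^qD^pg)(\varepsilon)\},\qquad \varepsilon\sim F.$$

A finite set $J\subset\{(p,q):p\ge1,\ q\ge0\}$ *carries a Stein identity* for $F$ if there are real numbers $c_{pq}$ with

$$L_{01}(g)=\sum_{(p,q)\in J}c_{pq}L_{pq}(g)\qquad\text{for all }g\in C_c^\infty(\mathbb R). \tag{2}$$

In terms of $\psi=g'$, these are the identities $E\{\varepsilon\psi(\varepsilon)\}=\sum_lE\{P_l(\varepsilon)\psi^{(l)}(\varepsilon)\}$ with polynomials $P_l$ of degree at most $l$. The first example is the normal identity of Stein (1972). Gaunt (2017) treats products of normal variables, and Azmoodeh *et al.* (2019) study polynomial Stein operators in general. For $a,b\in(0,1]$ and $\alpha,\beta>0$ define

$$\Lambda_F(a,b)=\sup_J\min_{(p,q)\in J}a^pb^q,\qquad w_F(\alpha,\beta)=\min_J\max_{(p,q)\in J}(p\alpha+q\beta),$$

where $J$ ranges over the sets that carry an identity. If there is none, set $\Lambda_F=0$ and $w_F=\infty$. Thus $\Lambda_F(n^{-\alpha},n^{-\beta})=n^{-w_F(\alpha,\beta)}$. Below, named laws are standardized, and "gamma" includes reflected gamma laws.

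**Theorem 1**

*(a) Every $F$ has $\Lambda_F(a,b)\le a^2$. If $F$ is not normal, then $\Lambda_F(a,b)\le a\min(a,b)$. If $F$ is neither normal nor gamma, then $\Lambda_F(a,a)\le a^3$.*

*(b) The following values hold.*

| $F$ | $\Lambda_F(a,b)$ | $w_F(\alpha,\beta)$ |
|---|---|---|
| normal | $a^2$ | $2\alpha$ |
| gamma | $a\min(a,b)$ | $\alpha+\max(\alpha,\beta)$ |
| Laplace | $a^2b$ | $2\alpha+\beta$ |
| product of $s\ge2$ independent $N(0,1)$ variables | $a^2b^{s-1}$ | $2\alpha+(s-1)\beta$ |
| logistic, uniform, lattice, or with an infinite moment | $0$ | $\infty$ |

Our main results show that $\Lambda_F$ and $w_F$ give the price of not knowing the means. Section 2 constructs the test. Section 3 gives the separation rate for arbitrary preliminary estimates, and Section 4 treats Hölder classes. Section 5 concludes. The proofs are collected in the Appendix.

We fix $k$, $d$, a constant $A\ge2$ and a level $\tau\in(0,1/4)$. The symbol $\|\cdot\|_K$ is the Lebesgue $L_K$ norm on $[0,1]^d$. The Hölder ball of order $\gamma$ and radius $A$ is $\mathcal H(\gamma)$, and $\mathcal H(\infty)$ consists of the constants in $[-A,A]$. We write

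$$\rho_0=n^{-2\gamma/(4\gamma+d)}\qquad(\rho_0=n^{-1/2}\text{ if }\gamma=\infty)$$

for the usual rate of nonparametric testing (Ingster and Suslina, 2003). Constants $C$ do not depend on $n$, $F$ or the unknown functions. Constants $C_F$ may depend on $F$.

Within a given model, we use two notions.

- A test *detects $\rho_n$ under $F$* if its maximal type I and type II errors both have upper limit at most $\tau$. The first maximum is over $H_0$ with **all** error laws in the model. The second is over $H_1(\rho_n)$ with error law $F$.
- The sequence $\rho_n$ is *undetectable under $F$* if, for every test, the sum of the two maximal errors has lower limit at least $1/2$, even when the error law is **known** to be $F$.

## 2 The test statistics

We adopt the structure-agnostic framework of Balakrishnan *et al.* (2023). Functions $\tilde m_j$, $\tilde\sigma_j$ and $\omega_j$ are given, for instance from an independent sample. The last one estimates the ratio $f_1/f_j$ of the covariate densities.

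**Assumption (A1):** For $1\le j\le k$,

- **(i)** $A^{-1}\le f_j,\tilde\sigma_j\le A$, $\ 0\le\omega_j\le A$, $\ \omega_1=1$, and $\delta_j\in\mathcal H(\gamma)$, where $0<\gamma\le\infty$.
- **(ii)** $\|m_j-\tilde m_j\|_K\le a$, $\ \|\log(\sigma_j/\tilde\sigma_j)\|_K\le b$, and $\|\omega_jf_j-f_1\|_K\le c$.
- **(iii)** The bounds are known, $n^{-1}\le a,b\le n^{-\eta}$ and $0\le c\le A$. Here $\eta>0$ and $K\in[2r,\infty)$ are fixed, and $r=\lceil1/\eta\rceil+2$.

If the covariate densities are known to be equal, one takes $\omega_j=1$ and $c=0$.

A residual has the form $v+e^u\varepsilon$, where $v$ and $u$ are errors in location and log-scale. Formally,

$$Eg(v+e^u\varepsilon)=\sum_{p,q}\frac{v^pu^q}{p!\,q!}L_{pq}(g).$$

If all populations are standardized by the same scale estimate, the terms with $p=0$ agree across populations under $H_0$. The term $L_{01}$ carries the signal, and those with $p\ge1$ are bias. Identity (2) says that no $g$ can remove all the bias terms in $J$ and keep the signal. For a known likelihood, removing such terms is the projection method of Waterman and Lindsay (1996); see also Bonhomme *et al.* (2026). Here $g$ must be learned from the contaminated residuals themselves.

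For $g\in C_c^\infty(\mathbb R)$ let

$$\|g\|=\max_{l\le2r}\sup_x(1+|x|)^{l+1}|g^{(l)}(x)|,\qquad I=\{(p,q):p\ge1,\ q\ge0,\ p+q<r\}.$$

Partition $[0,1]^d$ into $N=h^{-d}$ cubes $Q$ of dyadic side $h\asymp n^{-2/(4\gamma+d)}$, with $h=1$ if $\gamma=\infty$. Then $N/n^2\asymp\rho_0^4$.

*Step 1.* Reject $H_0$ if $\|\log(\tilde\sigma_j/\tilde\sigma_1)\|_K>2b$ for some $j$. Otherwise form the residuals $R_{jl}=\{Y_{jl}-\tilde m_j(X_{jl})\}/\tilde\sigma_1(X_{jl})$, and split each sample into three parts of size $\lfloor n/3\rfloor$.

*Step 2.* Let $\hat M_{pq}(g)$ be the average of $(S^qD^pg)(R_{1l})$ over the first part of sample 1, and put

$$\hat B(g)=\sum_{(p,q)\in I}a^pb^q|\hat M_{pq}(g)|. \tag{3}$$

For each integer $1\le t\le\log n$, let $\hat g_t$ minimize $\hat B$, up to an error $n^{-1/2}$, subject to $\|g\|<t$ and $\hat M_{01}(g)=1$. Infeasible values of $t$ are skipped. The choice can be made measurably, because the space is separable.

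*Step 3.* For $i=2,3$, let $Z_j^{(i)}(Q)$ be the average of

$$1\{X_{jl}\in Q\}\,\omega_j(X_{jl})\{\hat g_t(R_{jl})-\hat M_{00}(\hat g_t)\}$$

over part $i$ of sample $j$. Define

$$T_{jt}=N\sum_Q\{Z_j^{(2)}(Q)-Z_1^{(2)}(Q)\}\{Z_j^{(3)}(Q)-Z_1^{(3)}(Q)\}.$$

Reject $H_0$ if $T_{jt}>C_*\{\hat B(\hat g_t)+t^2(\rho_0+bc)\}^2$ for some $j$ and $t$.

## 3 Rates for arbitrary preliminary estimates

Put

$$\rho_n^*(F)=\min\{b,\ \rho_0+bc+\Lambda_F(a,b)\}.$$

The minimum with $b$ only records that larger differences are already visible in the preliminary estimates.

**Theorem 2** *Suppose that Assumption (A1) holds. If $C_*$ is large enough, depending only on $k,d,A,\gamma,\eta,K,\tau$, then the test of Section 2 detects $C_F\,\rho_n^*(F)$ under every $F$.*

No density and no moment beyond the second are required. The lower bound for the classical term $\rho_0$ needs a regular scale family.

**Assumption (R):** The Hellinger distance between the laws of $e^u\varepsilon$ and $\varepsilon$ is at most $C_F|u|$.

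This holds when $F$ has finite Fisher information for scale.

**Theorem 3** *Consider the model given by Assumption (A1), with $\tilde m_j=0$ and $\tilde\sigma_j=\omega_j=1$.*

*(a) Under every $F$, the separation $\min\{b,\ bc+\Lambda_F(a,b)\}/C_F$ is undetectable, even if the $\delta_j$ are constant. If (R) holds, then $\rho_n^*(F)/C_F$ is undetectable.*

*(b) If the null hypothesis is enlarged to allow arbitrary standardized error laws in the different populations, then the same impossibility holds at separation $\min(b,a^2)/C$, for every $F$.*

Under (R), therefore, $\rho_n^*(F)$ is the minimax separation rate, and not knowing $F$ does not change its order. Part (b) shows that the term $a^2$ cannot be improved if the error laws are unrelated.

For example, take $\gamma=\infty$, $c=0$ and $a=b=n^{-\eta}$ with $\eta<1/2$. Detection at the rate $n^{-1/2}$ is then possible exactly when:

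- $\eta\ge1/4$, for normal and gamma errors;
- $\eta\ge1/6$, for Laplace errors;
- $\eta\ge1/(2s+2)$, for a product of $s$ normal variables;
- $\eta>0$, for a law with no Stein identity.

By Theorem 1(a), the familiar accuracy $n^{-1/4}$ is necessary only for normal and gamma errors. For every other law $n^{-1/6}$ suffices.

## 4 Rates over Hölder classes

We now give the test no preliminary estimates. The smoothness indices are known.

**Assumption (A2):** For $1\le j\le k$, $\ m_j\in\mathcal H(\alpha)$, $\ \log\sigma_j\in\mathcal H(\beta)$ and $\delta_j\in\mathcal H(\gamma)$, where $0<\alpha,\beta<\infty$ and $0<\gamma\le\infty$.

**Corollary 4** *Suppose that Assumption (A2) holds, that $E\varepsilon^4\le A$, and that the covariates have a common unknown density with values in $[A^{-1},A]$.*

*(a) For all $\alpha,\beta,\gamma$, there is one test that detects $C_F\rho_0$ under every $F$ with no Stein identity.*

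*(b) If $F$ has a Stein identity and $\zeta>0$, then $n^{-\zeta}$ is undetectable under $F$ for all sufficiently small $\alpha$ and $\beta$, even if the $\delta_j$ are constant.*

On a grid we obtain the exponent itself.

**Theorem 5** *Suppose that each population is observed once at each point of $\{n^{-1/d},2n^{-1/d},\dots,1\}^d$, where $n^{1/d}$ is an integer. Let Assumption (A2) hold with $\gamma\ge\beta$ and $\gamma>d/4$. Assume that $E|\varepsilon|^p\le A_p$ for all $p$, with given finite constants $A_p$. Put*

$$\lambda_F=\min\Big\{\frac{2\gamma}{4\gamma+d},\ \frac{w_F(\alpha,\beta)}{d}\Big\},$$

*where the first entry is $1/2$ if $\gamma=\infty$, and let $\zeta>0$.*

*(a) There is one test that detects $n^{-\lambda_F+\zeta}$ under every $F$ in the model. Both of its errors tend to zero.*

*(b) If $w_F<\infty$, then $n^{-w_F(\alpha,\beta)/d-\zeta}$ is undetectable under $F$. If (R) holds, then $n^{-\lambda_F-\zeta}$ is undetectable under $F$.*

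Normal errors give the exponent $2\alpha/d$, in agreement with the one-sample results for $d=1$. To see the effect of the error law, take $d=1$, $\alpha=1/20$, $\beta=1/10$ and a constant ratio. The exponent is $0.10$ for normal errors, $0.15$ for gamma errors, $0.20$ for Laplace errors, $0.30$ for a product of three normal variables, and $0.50$ for logistic errors.

## 5 Conclusions

With a common error law, a rough mean obstructs the comparison of conditional variances at a polynomial rate only if that law satisfies a Stein identity. The identity allows location and scale errors to imitate a change of variance. When no identity of a given order exists, some transformation of the residuals removes the bias of that order, and the data can find it.

The results have three limitations.

- The level is uniform in $F$, but the power statements hold for each fixed $F$, and $C_F$ may be large near an exceptional law.
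- The critical values are conservative, and we have not studied their finite sample behaviour.
- For Hölder classes with a random design, we identify the laws that suffer from roughness but do not determine their exponents.

## 6 Appendix

### 6.1 Preliminary results

For $g\in C_c^\infty(\mathbb R)$ and $a,b\in(0,1]$ write

$$\Phi(v,u)=Eg(v+e^u\varepsilon),\qquad B(g)=\sum_{(p,q)\in I}a^pb^q|L_{pq}(g)|.$$

In Lemmas 6 and 7 the law of $\varepsilon$ is arbitrary and need not be standardized.

**Lemma 6** *For $p+q<r$, $1\le s\le r$ and all real $v,u$,*

$$\Big|E(S^qD^pg)(v+e^u\varepsilon)-\sum_{i+l<s}\frac{v^iu^l}{i!\,l!}E(S^lD^iS^qD^pg)(\varepsilon)\Big|\le C\|g\|(|v|+|u|)^s. \tag{4}$$

*Moreover,*

$$|\Phi(v,u)-L_{00}(g)|+|\partial_u\Phi(v,u)-L_{01}(g)|\le C\|g\|(|v|+|u|). \tag{5}$$

**Proof** The function $G=S^qD^pg$ satisfies $|G^{(i)}(y)|\le C\|g\|(1+|y|)^{-i-1}$ for $i\le r$. The derivative $\partial_v^i\partial_u^lG(v+e^ux)$ is a linear combination of the terms $(e^ux)^{l'}G^{(i+l')}(v+e^ux)$ with $l'\le l$. It is therefore bounded by $C\|g\|$ when $|v|\le1$ and $i+l\le r$. At the origin it equals $S^lD^iG(x)$.

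Taylor's formula gives (4) when $|v|+|u|\le1$. Otherwise each term on the left obeys the bound separately. For (5), take $s=1$ and use $\partial_u\Phi=E(Sg-vDg)(v+e^u\varepsilon)$. □

The same bound on $G'$ and an integration by parts show that, for finite signed measures with distribution functions $G_1,G_2$,

$$\Big|\int S^qD^pg\;d(G_1-G_2)\Big|\le C\|g\|\int\frac{|G_1(x)-G_2(x)|}{(1+|x|)^2}\,dx. \tag{6}$$

Call a finite signed measure $\mu$ on $\mathbb R^2$ of total mass one *$(a,b,\nu)$-concentrated*, with constant $C_0\ge1$, if

$$\Big|\int v^pu^q\,d\mu\Big|\le C_0(a^pb^q+\nu)\quad(p+q<r),\qquad \int(a+b+|v|+|u|)^r\,d|\mu|\le C_0\nu .$$

Set $M_{pq}(g)=\int E(S^qD^pg)(v+e^u\varepsilon)\,d\mu$ and $B_\mu(g)=\sum_Ia^pb^q|M_{pq}(g)|$. The next lemma shows that contaminated residuals measure the true bias, which is why $F$ need not be known.

**Lemma 7** *If $\mu$ is $(a,b,\nu)$-concentrated, then*

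$$B(g)\le C\{B_\mu(g)+\nu\|g\|\},\qquad B_\mu(g)\le C\{B(g)+\nu\|g\|\},$$

*and $|M_{0q}(g)-L_{0q}(g)|\le C\|g\|(a+b+\nu)$ for $q=0,1$. For fixed $r$, the constant $C$ is bounded by a polynomial in $C_0$.*

**Proof** For the last claim, integrate (4) with $s=r$.

For $(p,q)\in I$, integrate (4) with $s=r-p-q$ and multiply by $a^pb^q$. The remainder is at most $C\nu\|g\|$, because $a^pb^q(|v|+|u|)^s\le(a+b+|v|+|u|)^r$. From $DS=(S+1)D$ we get

$$S^lD^iS^qD^p=S^l(S+i)^qD^{p+i}.$$

Thus the term $(i,l)\ne(0,0)$ involves only functionals $L_{p+i,\,l+q'}$ with $q'\le q$, and with $q'=q$ if $i=0$. Their indices belong to $I$ and follow $(p,q)$ in lexicographic order. Since $a^{p+i}b^{q+l}\le a^{p+i}b^{l+q'}$,

$$a^pb^q|M_{pq}(g)-L_{pq}(g)|\le C\sum_{(p',q')\in I,\ (p',q')>(p,q)}a^{p'}b^{q'}|L_{p'q'}(g)|+C\nu\|g\|.$$

Summing gives the bound on $B_\mu$. Downward induction on the finite ordered set $I$ gives the bound on $B$. □

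**Lemma 8** *For all $a,b\in(0,1]$ there is $g\in C_c^\infty(\mathbb R)$ with $\|g\|\le C_F$, $L_{01}(g)=1$ and $B(g)\le C_F\Lambda_F(a,b)$.*

**Proof** Let $J=\{(p,q)\in I:a^pb^q>\Lambda_F(a,b)\}$. Then $L_{01}$ is not in the span of $\{L_{pq}:(p,q)\in J\}$. For nonempty $J$ this follows from the definition of $\Lambda_F$. For empty $J$ it holds because $L_{01}$ tends to 2 along smooth truncations of $x^2$.

Hence some $g_J$ has $L_{01}(g_J)=1$ and $L_{pq}(g_J)=0$ on $J$. There are only finitely many subsets of $I$, so the norms $\|g_J\|$ are bounded. Every remaining term of $B(g_J)$ has $a^pb^q\le\Lambda_F(a,b)$. □

The following standard fact lets histograms exploit any order of smoothness; compare Arias-Castro *et al.* (2018).

**Lemma 9** *Let $\delta\in\mathcal H(\gamma)$, and let $\operatorname{osc}(x)$ be the oscillation of $\delta$ on the cube $Q$ containing $x$. For every $\vartheta>0$ and all large $n$,*

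$$\|\operatorname{osc}\|_2\le\vartheta\|\delta\|_2+C_\vartheta\rho_0.$$

**Proof** The case $\gamma=\infty$ is trivial. Otherwise group the cubes into blocks of side $Mh$, where $M$ is a power of two. On each block, $\delta$ is within $C(Mh)^\gamma$ of a polynomial $P$ of degree less than $\gamma$. By equivalence of norms, $\sup|\nabla P|$ is at most $C/(Mh)$ times the root mean square of $P$ on the block. Hence $\|\operatorname{osc}\|_2\le CM^{-1}\|\delta\|_2+C(Mh)^\gamma$. Take $M$ large. □

We also use the generalized jackknife of Schucany *et al.* (1971). Choose $c_1,\dots,c_r$ with $\sum_lc_ll^{-i}=1\{i=0\}$ for $0\le i<r$. For nonempty $\Gamma\subset\{1,\dots,r\}$ put $\varpi_\Gamma=c_{|\Gamma|}/\binom r{|\Gamma|}$. These weights sum to one. On any other quantity, a subscript $\Gamma$ denotes the average over $i\in\Gamma$.

**Lemma 10** *For real numbers $\xi_i,\xi_i'$ and $1\le p+q\le r$, the sum $\sum_\Gamma\varpi_\Gamma\,\xi_\Gamma^p(\xi_\Gamma')^q$ equals the average of $\xi_{i_1}\cdots\xi_{i_p}\xi'_{i_{p+1}}\cdots\xi'_{i_{p+q}}$ over tuples of distinct indices.*

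**Proof** Put $s=p+q$, expand the powers, and average over $|\Gamma|=l$. A tuple with $s'$ distinct indices gets the coefficient $l^{-s}(l)_{s'}/(r)_{s'}$, where $(\cdot)_{s'}$ is the falling factorial. This is a polynomial in $1/l$ of degree less than $r$. Its constant term is $1\{s'=s\}/(r)_s$. □

The last lemma turns a Stein identity into a hidden change of scale.

**Lemma 11** *Let $J$ carry a Stein identity for $F$, and let $a,b_0\in(0,1]$. Let $V$ be uniform on $[-a,a]$, and let $U$ be independent of $V$ and centred logistic with scale $b_0$. Suppose that*

$$0<\rho\le\min\Big\{b_0,\ \min_{(p,q)\in J}a^pb_0^q\Big\}\Big/C_{F,J}.$$

*Then there is $V^*$, with $|V^*|\le a$, such that the laws of $V+e^U\varepsilon$ and $V^*+e^{U+\rho}\varepsilon$ are within $Ce^{-1/b_0}$ in total variation. Here $\varepsilon$ is independent of $(U,V,V^*)$.*

**Proof** Applying (2) to $x\mapsto g(v+e^ux)$ gives

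$$\partial_u\Phi=\sum_Jc_{pq}\,e^{pu}\,\partial_u^q\partial_v^p\Phi. \tag{7}$$

Let $\pi$ be the density of $U$ and $P_0$ that of $(V,U)$. The logistic density satisfies

$$|\pi^{(l)}|\le C_lb_0^{-l}\pi,\qquad |\log\{\pi(u-s)/\pi(u)\}|\le|s|/b_0. \tag{8}$$

Let $\psi_a$ be a fixed smooth probability density on $[-1,1]$, vanishing near the endpoints, rescaled to $[-a,a]$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define

$$W(u)=\int_0^\rho\pi(u-s)\,ds,\qquad \Psi(v,u)=\psi_a(v)\chi(u)W(u),$$

$$\Delta=-\partial_u\Psi-\sum_J(-1)^{p+q}c_{pq}\,\partial_u^q\partial_v^p(e^{pu}\Psi).$$

By (8), $|W^{(l)}|\le C_l\rho\, b_0^{-l}\pi$. So $|\Delta|/P_0$ is bounded by a constant times $\rho\,(b_0^{-1}+\max_Ja^{-p}b_0^{-q})$, which is at most $1/2$ when $C_{F,J}$ is large. Also $\iint\Delta=0$. Thus $P_1=P_0+\Delta$ is a probability density.

Integration by parts and (7) give $\iint\Delta\,\Phi=0$ for every $g$. Hence $v+e^u\varepsilon$ has exactly the same law under $P_0$ and under $P_1$.

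Every pair in $J$ has $p\ge1$, so the corresponding terms of $\Delta$ integrate to zero in $v$. Since $W'=\pi-\pi(\cdot-\rho)$, the $u$-marginal of $P_1$ is

$$\pi-(\chi W)'=\pi(\cdot-\rho)+\{(1-\chi)W\}'.$$

The last term has $L_1$ norm at most $CP(|U|\ge1)\le Ce^{-1/b_0}$. Given $U$, draw $V^*$ from the conditional law of $v$ given $u=U+\rho$ under $P_1$. The law of $(V^*,U+\rho)$ is then within $Ce^{-1/b_0}$ of $P_1$. □

### 6.2 Proofs of main results

**Proof of Theorem 1** Suppose that (2) holds. Take $g\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$, with $xg'(x)\le0$ everywhere and $xg'(x)<0$ for $2\le|x|\le4$. Applying (2) to $g(\cdot/t)$, $t\ge1$, gives

$$P(2t\le|\varepsilon|\le4t)\le C_Ft^{-1}P(|\varepsilon|\ge t).$$

Summing over $t,2t,4t,\dots$ gives $P(|\varepsilon|\ge2t)\le C_Ft^{-1}P(|\varepsilon|\ge t)$. Hence all moments are finite.

By truncation, (2) now extends to polynomials and to $e^{\mathrm itx}$. The choices $g=x$ and $g=x^2$ give $c_{10}=0$ and $c_{20}=1$. The characteristic function $\varphi$ of $F$ satisfies

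$$t\varphi'(t)=\sum_Jc_{pq}(\mathrm it)^p(t\partial_t)^q\varphi(t). \tag{9}$$

Conversely, for a law with all moments, (9) implies (2) by Fourier inversion.

(a) Since $(2,0)\in J$, we have $\Lambda_F\le a^2$. If only terms with $q=0$ occur, (9) shows that $\varphi$ is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), a nondegenerate law with such a characteristic function is normal. So for non-normal $F$ some term has $q\ge1$, and $\Lambda_F\le ab$.

If all terms have $p+q\le2$, then (9) reads $\varphi'=-t\varphi/(1-\mathrm ic_{11}t)$. The solution is normal for $c_{11}=0$, and gamma with shape $c_{11}^{-2}$ otherwise. This proves the last claim of (a), and also the first two rows of the table.

(b) If $F$ is symmetric, averaging (2) for $g$ and $g(-\,\cdot)$ removes the terms with odd $p$. By the argument in (a), a symmetric non-normal law therefore has $\Lambda_F\le a^2b$. For the Laplace law, $\varphi=(1+t^2/2)^{-1}$ satisfies (9) with $c_{20}=1$ and $c_{21}=1/2$. This gives the third row.

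A product of $s$ normal variables satisfies

$$E\,Sg(\varepsilon)=E\,(S+1)^{s-1}D^2g(\varepsilon),$$

as in Gaunt (2017). Indeed, condition on one factor $Z$, use induction, and apply $E\{Z^2G(Zy)\}=E(G+SG)(Zy)$. Hence $\Lambda_F\ge a^2b^{s-1}$.

For the reverse bound, take any identity, remove the odd $p$, and insert $g=x^l$ with $l$ even. As $l\to\infty$, we have $E\varepsilon^{l-p}/E\varepsilon^l\sim l^{-sp/2}$. After division by $E\varepsilon^l$, the left side equals $l$ and the term $(p,q)$ is $O(l^{p+q-sp/2})$. Some term must therefore have $p\ge2$ and $q\ge1+p(s-2)/2\ge s-1$.

It remains to verify the last row. Infinite moments were excluded above.

- For the uniform law, take $g$ supported inside the support, with $\int g\ne0$. Integration by parts gives $L_{01}(g)\neq0$ and $L_{pq}(g)=0$ for all $p\ge1$.
- A lattice law has an isolated atom $x_0\ne0$. Take $g=x-x_0$ near $x_0$ and zero near the other atoms. Then (2) gives $c_{10}=x_0$, a contradiction.
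- The logistic $\varphi$ is meromorphic with infinitely many poles. It cannot solve (9), which is a nontrivial linear differential equation with polynomial coefficients and so has finitely many singular points. □

**Proof of Theorem 2** Step 1 never rejects under $H_0$, and it always rejects if some $\|\delta_j\|_2>4b$. We may therefore assume that it does not reject, and prove power at separation $C_F\{\rho_0+bc+\Lambda_F(a,b)\}$.

Put $v_j=(m_j-\tilde m_j)/\tilde\sigma_1$ and $u_j=\log(\sigma_j/\tilde\sigma_1)$. Then $\|v_j\|_K\le Aa$, $\|u_j\|_K\le3b$ and $u_j-u_1=\delta_j$.

*The calibration.* By Hölder's inequality, the law $\mu$ of $(v_1,u_1)(X_1)$ is $(a,b,n^{-1/2})$-concentrated with a bounded constant. By (6) and Markov's inequality, with probability at least $1-\tau/2$,

$$|\hat M_{pq}(g)-M_{pq}(g)|\le Cn^{-1/2}\|g\|\qquad\text{for all }g\text{ and all }p+q<r.$$

Condition on the first parts of the samples and work on this event. Lemma 7 then holds with $\hat M,\hat B$ in place of $M,B_\mu$.

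*The random error.* Take $g=\hat g_t$, and let $\Pi$ denote averaging over the cubes. Then $ET_{jt}=\|\Pi z\|_2^2$, where

$$z=\omega_jf_j\{\Phi(v_j,u_j)-\hat M_{00}\}-f_1\{\Phi(v_1,u_1)-\hat M_{00}\}.$$

The statistic $T_{jt}$ is the inner product of two independent vectors in $\mathbb R^N$. Their covariance matrices have operator norm at most $Ct^2/n$, because the summands are bounded by $Ct$ and each cube has probability at most $A/N$. Hence

$$\operatorname{Var}T_{jt}\le C\big(t^4\rho_0^4+t^2\rho_0^2\|\Pi z\|_2^2\big).$$

Apply Chebyshev's inequality with failure probability $\tau/(4kt^2)$. With probability at least $1-\tau/2$, for all $j$ and $t$,

$$\big|T_{jt}-\|\Pi z\|_2^2\big|\le\tfrac12\|\Pi z\|_2^2+Ct^4\rho_0^2. \tag{10}$$

*The bias.* By (4), (5), Hölder's inequality and $K\ge2r$,

$$\|\Phi(v_j,u_j)-\Phi(0,u_j)\|_2\le C\{B(g)+tn^{-1/2}\},\qquad \|\Phi(0,u_j)-L_{00}\|_4\le Ctb.$$

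In particular, $|\hat M_{00}-L_{00}|\le C\{B(g)+tb+tn^{-1/2}\}$. Now write

$$z=(\omega_jf_j-f_1)\{\Phi(v_j,u_j)-\hat M_{00}\}+f_1\{\Phi(v_j,u_j)-\Phi(v_1,u_1)\}.$$

The factor $\omega_jf_j-f_1$ is bounded and has $L_4$ norm at most $c$. Together with Lemma 7, this gives

$$\|z-f_1\{\Phi(0,u_j)-\Phi(0,u_1)\}\|_2\le C\{\hat B(g)+t(bc+n^{-1/2})\}. \tag{11}$$

Under $H_0$ we have $u_j=u_1$. So (10) and (11) prove the level, with $C_*$ independent of $F$.

*The power.* The function of Lemma 8 has $\hat M_{01}=1+o(1)$, by Lemma 7. After normalization it is feasible for a fixed $t=t_F$. For this $t$, Lemma 7 gives

$$\hat B(\hat g_t)\le C_F\{\Lambda_F(a,b)+n^{-1/2}\},\qquad L_{01}(\hat g_t)=1+o(1).$$

Let $\bar u=|u_1|+|u_j|\ge|\delta_j|$. By (5),

$$|\Phi(0,u_j)-\Phi(0,u_1)-L_{01}\delta_j|\le C_F|\delta_j|\bar u.$$

Splitting according to whether $\bar u\le b^{1/2}$ gives

$$\|\delta_j\bar u\|_2\le b^{1/2}\|\delta_j\|_2+\|\bar u^21\{\bar u>b^{1/2}\}\|_2\le b^{1/2}\|\delta_j\|_2+Cb^{1+K/4}.$$

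Here $b^{K/4}\le n^{-1/2}$. Thus (11) yields

$$\|z-f_1\delta_j\|_2\le o(1)\|\delta_j\|_2+C_F\{\Lambda_F(a,b)+bc+n^{-1/2}\}.$$

Pointwise, $|\Pi(f_1\delta_j)|\ge A^{-1}|\delta_j|-A\operatorname{osc}$. By Lemma 9, for large $n$,

$$\|\Pi z\|_2\ge(2A)^{-1}\|\delta_j\|_2-C_F\{\rho_0+bc+\Lambda_F(a,b)\}.$$

By (10), the test rejects at the stated separation. □

**Proof of Theorem 3** We first reduce the problem to laws of single responses. Take a random vector $\Theta=(m_j,\log\sigma_j,f_j)_{j\le k}$ with $Ef_j=1$, and represent it as a function on $[0,1)$ with Lebesgue measure. Cut $[0,1]^d$ into $n^3$ equal slabs along the first coordinate. On slab $i$ use the parameter values

$$\Theta\big((n^3x_1+\xi_i)\bmod1\big),$$

where the $\xi_i$ are independent and uniform. For every realization, the integrals and norms of these functions equal those of $\Theta$.

Let $G_j$ be the law of $m_j+\sigma_j\varepsilon$, with $\Theta$ weighted by $f_j$. Consider the experiment with uniform covariates and responses drawn from $G_j$ independently of them. On the set where all covariates lie in distinct slabs, its law coincides with the mixture over the $\xi_i$. That set has probability $1-O(1/n)$. It therefore suffices to find a null and an alternative choice of $\Theta$ whose laws $G_j$ differ by $o(1/n)$ in total variation. Unless stated otherwise, we take $m_j=0$ and $\sigma_j=f_j=1$.

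(a) Choose $b_0=b/C\le b/2$ so that the logistic variable $U$ has $L_K$ norm at most $b/2$. It is enough to treat each term of the rate separately.

*The term $\min\{b,\Lambda_F\}$.* Assume that an identity exists. By (A1)(iii), $\Lambda_F(a,b)\ge n^{-C_F}$, and only pairs with $p+q\le C_F/\eta$ matter. The supremum defining $\Lambda_F$ is thus attained in a finite family of sets $J$ that does not depend on $n$.

Apply Lemma 11 with $\rho=\min\{b,\Lambda_F(a,b)\}/C_F$. Under the null, every population has $(m_j,\log\sigma_j)=(V,U)$. Under the alternative, population 2 has $(V^*,U+\rho)$ instead. Both choices satisfy (A1), the second has $\delta_2\equiv\rho$, and the laws $G_2$ differ by at most $Ce^{-1/b_0}=o(1/n)$.

*The term $bc$.* Let $\rho=bc/C$. Under the alternative, take $\log\sigma_2=U+\rho$ and $\log\sigma_j=U$ for $j\ne2$. Under the null, take $\log\sigma_j=U$ for all $j$, and $f_2=\pi(U-\rho)/\pi(U)$. By (8), $|f_2-1|\le\min(c,1/2)$ when $C$ is large. The laws $G_j$ agree exactly.

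*The term $\min(b,\rho_0)$, under (R).* Let $\rho=\min(b,\rho_0)/M$, with $M$ large, and write $d_H$ for the Hellinger distance. If $\gamma=\infty$, compare $\sigma_2=1$ with $\sigma_2=e^\rho$. Then $d_H^2\le C_Fn\rho^2\le C_FM^{-2}$.

If $\gamma<\infty$, place a rescaled copy $\psi_Q$ of a fixed smooth bump in each cube, and draw independent random signs $\xi_Q$. Put $\log\sigma_j=\rho\sum_Q\xi_Q\psi_Q$ for $j\ne2$. Take $\log\sigma_2=\log\sigma_1$ under the null and $\log\sigma_2=-\log\sigma_1$ under the alternative. Then (A1) holds and $\|\delta_2\|_2\asymp\rho$ under the alternative.

Given the covariates, the cubes are independent. In a cube $Q$, let $P_\pm'$ be the laws of the $n_Q'$ responses of population 2 under the two signs. Let $P_\pm$ be the laws of the other $n_Q$ responses. Put $\Xi=d(P_+-P_-)/d(P_++P_-)$, and define $\Xi'$ likewise. Relative to the product of the two averaged laws, the null and alternative mixtures have densities $1\pm\Xi\Xi'$. Their squared Hellinger distance is at most

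$$2E\Xi^2\,E\Xi'^2\le2d_H^2(P_+,P_-)\,d_H^2(P_+',P_-')\le C_F\,n_Qn_Q'\rho^4.$$

The expected sum over the cubes is at most $C_Fn^2\rho^4/N\le C_FM^{-4}$. In both cases a large $M$ completes the proof.

(b) Let $a_1^2=\min(b,a^2)/2$. Under the alternative, take $m_2=\pm a_1$ with a random sign and $\sigma_2^2=1-a_1^2$. Then $G_2$ has mean 0 and variance 1. Under the null, use $G_2$ as the error law of population 2. □

**Proof of Corollary 4** (a) On half of the data, compute sample means and variances over a partition into about $n^{1/4}$ cubes. Truncate the variances to $[e^{-2A},e^{2A}]$. By Chebyshev's inequality and a union bound, the sup-norm errors are

$$O\big(n^{-1/8}+n^{-\min(\alpha,\beta,1)/(4d)}\big)$$

with probability tending to one, uniformly over the model. Apply Theorem 2 to the other half, with a larger $A$, a small $\eta$, $a=b=n^{-\eta}$, $\omega_j=1$ and $c=0$.

(b) Apply Lemma 11 with $a=b_0=n^{-\eta}$ and $\rho=n^{-\zeta}$, which is allowed for small $\eta$ and large $n$. Use the uniform design. Give each of the $n^3$ slabs constant parameter values from an independent copy of $(U,V,V^*)$, with the same null and alternative as in the preceding proof. Join neighbouring values linearly across layers of width $n^{-5}$. This keeps $\delta_2\equiv\rho$.

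With probability tending to one, all means and log-scales are bounded by $n^{-\eta/2}$. The functions then satisfy (A2) whenever $\alpha,\beta<\eta/10$. Conditioning on this event changes the mixtures by $o(1)$. Finally, with probability $1-O(1/n)$, the covariates lie in distinct slabs and avoid the layers. The two mixtures are therefore within $o(1)$ in total variation. □

**Proof of Theorem 5** (b) Let $a=n^{-\alpha/d}/\log^2n$ and $b_0=n^{-\beta/d}/\log^2n$.

Suppose first that $F$ is not normal and that $w_F<\infty$. Then $w_F\ge\beta$ by Theorem 1(a), so Lemma 11 applies with $\rho=n^{-w_F/d-\zeta}$. Assign independent copies of $(U,V,V^*)$ to the grid points, and interpolate them by disjoint smooth bumps. Under the null every population uses $(V,U)$. Under the alternative, population 2 uses $V^*$ and $\log\sigma_2=\log\sigma_1+\rho$. Assumption (A2) holds with probability tending to one, and the two mixtures differ by $o(1)$.

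For normal $F$, compare $m_j=0$, $\sigma_j=1$ with the alternative in which $\sigma_2^2=1-a^2$ and $m_2$ has independent $N(0,a^2)$ grid values. The laws of the data coincide, and (A2) again holds with probability tending to one.

The bound for $\rho_0$ is proved as in Theorem 3. The bumps lie in $\mathcal H(\beta)$ because $\gamma\ge\beta$. Each cube contains $O(n/N)$ grid points because $\gamma>d/4$.

(a) We may assume $\zeta<1$. Put

$$\eta=\zeta/5,\qquad h_1=n^{(\eta-1)/d},\qquad a=h_1^\alpha,\qquad b=h_1^\beta,\qquad \nu=n^{\eta-1/2}.$$

Choose $\theta=n^{-\eta'}$, with $\eta'>0$ so small that $h_1^{\min(\alpha,\beta,1)}+n^{-\eta/2}+\nu\le\theta^2$ for large $n$. In this proof $r\ge3$ is a fixed integer with $\theta^r\le\nu$. The sign $\lesssim$ allows a factor $C(\log n)^C$, and $\lesssim_F$ allows this factor to depend on $F$.

Divide the grid into a large but fixed number of residue classes, which we call subgrids. Each quantity constructed below uses subgrids that have not been used before. Only boundedly many are needed.

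On any subgrid, local polynomial fitting gives weights $w(x,y)$ that are supported on $|y-x|\le h_1$, reproduce polynomials of degree at most $\max(\alpha,\beta)$, and satisfy $|w(x,y)|\le Cn^{-\eta}$. Each window contains of order $n^\eta$ points. Thus $\hat m_j(x)=\sum_yw(x,y)Y_j(y)$ has bias $O(a)$ and error $O(\theta)$ in every $L_p(P)$.

A *scale estimate of level $b'$*, where $b\le b'\le2\theta$, is a rule $\hat s(x)$ with $|\hat s|\le A+1$. It uses observations of population 1 from boundedly many subgrids, within distance $Ch_1$ of $x$. For some constant $\kappa$ with $|\kappa|\lesssim\theta$, and $s=\log\sigma_1+\kappa$, it must satisfy

$$|E\hat s(x)-s(x)|\lesssim b',\qquad \|\hat s(x)-s(x)\|_{L_p(P)}\lesssim\theta\quad\text{for every }p, \tag{12}$$

uniformly in $x$. The constant $\kappa$ must not depend on which subgrids are used. Half the logarithm of the sample variance in a window, truncated to $[-A-1,A+1]$, is such a rule with $b'=\theta$ and $\kappa=0$. We call it the initial estimate.

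*Step 1: jackknifed residuals.* Given a scale estimate of level $b'$, compute $r$ independent versions of it and of each $\hat m_j$. At the points $x$ of a new subgrid put

$$R_{j,\Gamma}(x)=\{Y_j(x)-\hat m_{j,\Gamma}(x)\}e^{-\hat s_\Gamma(x)}=v+e^{u+\delta_j(x)}\varepsilon',$$

where

$$u=s-\hat s_\Gamma,\qquad v=(m_j-\hat m_{j,\Gamma})e^{u-s},\qquad \varepsilon'=e^{-\kappa}\varepsilon_j(x).$$

Let $\mu_{j,x}$ be the sum of the laws of $(v,u)$ with weights $\varpi_\Gamma$. In $v^pu^q$, expand $e^{pu}$ up to total degree $r-1$. Since $u$ is bounded, the remainder has expected absolute value $\lesssim\theta^r$. By Lemma 10 and independence, the other terms integrate to averages of products of biases. Therefore

$$\Big|\int v^pu^q\,d\mu_{j,x}\Big|\lesssim a^pb'^q+\nu.$$

With (12), this shows that $\mu_{j,x}$ and its averages over $x$ are $(a,b',\nu)$-concentrated, with $C_0\lesssim1$.

From now on $L_{pq}$ and $\Phi$ refer to $\varepsilon'$, and $B$ uses $(a,b')$. Lemma 8 remains available: replacing $g$ by $g(e^\kappa\cdot)$ and $\varepsilon$ by $\varepsilon'$ multiplies $L_{pq}$ by $e^{p\kappa}$.

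*Step 2: calibration.* Let $\hat M_{pq}(g)$ be the subgrid average of $\sum_\Gamma\varpi_\Gamma(S^qD^pg)(R_{1,\Gamma}(x))$. Each summand is independent of all but $O(n^\eta)$ others. The associated weighted empirical distribution function therefore has variance $O(n^{\eta-1})$ at every point. By (6), with probability tending to one,

$$|\hat M_{pq}(g)-E\hat M_{pq}(g)|\le\nu\|g\|\qquad\text{for all }g\text{ and all }p+q<r.$$

Define $\hat B$ by (3), with $b'$ in place of $b$. Let $\hat g$ minimize it, up to $\nu$, subject to $\|g\|<\log n$ and $\hat M_{01}(g)=1$. If the problem is infeasible or $\hat B(\hat g)>\theta$, stop and accept $H_0$.

On the event above, Lemma 7 gives, uniformly in $F$,

$$B(\hat g)\lesssim\hat B(\hat g)+\nu,\qquad |L_{01}(\hat g)-1|+|L_{00}(\hat g)-\hat M_{00}(\hat g)|\lesssim\theta. \tag{13}$$

For fixed $F$ and large $n$, Lemmas 7 and 8 give feasibility and

$$\hat B(\hat g)\lesssim_F\Lambda_F(a,b')+\nu. \tag{14}$$

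Since $\Lambda_F(a,b')+\nu\le2\theta^2$, the procedure then does not stop. Below we condition on all calibration data and work on these events.

*Step 3: improving the scale estimate.* Repeat Step 1 on new subgrids, and put

$$P(y)=\sum_\Gamma\varpi_\Gamma\{\hat s_\Gamma(y)+\hat g(R_{1,\Gamma}(y))\}-\hat M_{00}(\hat g).$$

Let $s^+=s+L_{00}(\hat g)-\hat M_{00}(\hat g)$. This differs from $s$ by a constant, which is $\lesssim\theta$ and does not depend on the new subgrids. Integrating (4) against $\mu_{1,y}$ gives

$$\Big|EP(y)-s^+(y)-\{L_{01}(\hat g)-1\}\int u\,d\mu_{1,y}\Big|\lesssim B(\hat g)+b'^2+\nu.$$

By (13), the estimate $\sum_yw(x,y)P(y)$ of $s^+(x)$ has bias $\lesssim b''$, where

$$b''=b+\nu+\theta b'+\hat B(\hat g)\le2\theta .$$

The number $b''$ is known from the data.

Given the mean and scale estimates, the $P(y)$ are independent and differ from their conditional means by $O(\log n)$. By Hoeffding's inequality, these deviations contribute $\lesssim n^{-\eta/2}$ in every $L_p(P)$. By (5), the conditional means differ from $s^+(y)$ by $\lesssim\sum_\Gamma(|v|+|u|)$, which is $\lesssim\theta$ in $L_p(P)$. Truncation to $[-A-1,A+1]$ changes the bias by $\lesssim\theta^r\le\nu$. We have thus built a scale estimate of level $b''$.

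Starting from the initial estimate, perform Steps 2 and 3 a total of $r$ times, and then calibrate once more. Write $\hat g$ and $\hat B=\hat B(\hat g)$ for the final output. We claim that

$$\hat B\lesssim_F\Lambda_F(a,b)+\nu. \tag{15}$$

For normal $F$ this is (14), because $\Lambda_F=a^2$. For non-normal $F$, (14) and Theorem 1(a) give $b''\lesssim_Fb+\nu+\theta b'$ in each round. The final level therefore satisfies $b'\lesssim_Fb+\nu$, so that $a^pb'^q\lesssim_Fa^pb^q+\nu$ on $I$. Use the function of Lemma 8 for $(a,b)$ as a competitor in the last calibration. Lemma 7 then gives (15).

*Step 4: the test.* Before any calibration, compute the initial estimate from every population. Reject if two of these estimates differ by more than $\theta^{1/2}$ at some grid point. By the moment bounds and a union bound, all their errors are below $\theta^{1/2}/4$ with probability tending to one. So this check is harmless under $H_0$, and we may assume that $|\delta_j|\le2\theta^{1/2}$ on the grid.

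Using new subgrids and the final scale estimate, form

$$Z_j(x)=\sum_\Gamma\varpi_\Gamma\{\hat g(R_{j,\Gamma}(x))-\hat g(R_{1,\Gamma}(x))\}.$$

Its expectation is

$$EZ_j(x)=\int\{\Phi(v,u+\delta_j(x))-\Phi(v,u)\}\,d\mu_{j,x}+\int\Phi\;d(\mu_{j,x}-\mu_{1,x}).$$

By (5) and (13), the first integral is $\delta_j(x)\{1+o(1)\}$, uniformly in $x$. The two measures in the second have the same $u$-marginal, so the Taylor terms without $v$ cancel. By (4) and (13), the second integral is $\lesssim\hat B+\nu$ in absolute value.

Average $Z_j$ over the subgrid points of each cube $Q$, to obtain a step function. There are of order $n/N$ such points, since $\gamma>d/4$. Build two independent step functions in this way, and let $T_j$ be their $L_2$ inner product. With $\Omega=\hat B+n^\eta\rho_0$, reject if $T_j>n^{2\eta}\Omega^2$ for some $j$.

Let $z^{(1)},z^{(2)}$ be the expectations of the two step functions. By Lemma 9 and $\nu\le n^\eta\rho_0$,

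$$\|z^{(i)}-\delta_j\|_2\le\tfrac1{10}\|\delta_j\|_2+C(\log n)^C\Omega.$$

By the local dependence noted in Step 2, their covariance operators have norm $\lesssim n^{\eta-1}$. Their rank is at most $N$. Hence

$$\operatorname{Var}T_j\lesssim\Omega^4+\Omega^2\|\delta_j\|_2^2.$$

By Chebyshev's inequality, the type I error tends to zero, uniformly in $F$. If $\|\delta_j\|_2\ge n^{2\eta}\Omega$, then $ET_j\ge\|\delta_j\|_2^2/2$ and the standard deviation of $T_j$ is $o(\|\delta_j\|_2^2)$. The test then rejects with probability tending to one. Finally, by (15),

$$n^{2\eta}\Omega\lesssim_Fn^{2\eta}\{n^{-(1-\eta)w_F/d}+n^\eta\rho_0\}\le2n^{-\lambda_F+3\eta}.$$

Since $\zeta=5\eta$, we have $n^{2\eta}\Omega\le n^{-\lambda_F+\zeta}$ for large $n$. □
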